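# Mixing Is Not Enough: The Worst-Case Coverage of the Leave-a-Window-Out Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exchangeable data, the jackknife gives valid prediction sets whenever the algorithm is stable. The leave-a-window-out (LWO) jackknife was proposed to extend this guarantee to mixing time series. Its published guarantees each need a third assumption besides mixing and stability to deleting a window. Its analysis embeds the series in a cyclically exchangeable sequence.

We show that mixing and stability do not suffice, and we determine exactly what they imply. At nominal level $1-\alpha\ge 1/2$, the worst-case asymptotic coverage of LWO is $(1-2\alpha)/(2-2\alpha)$, which is below one half however small $\alpha$ is. One stationary series, with $\beta$-mixing coefficients below any prescribed positive sequence, attains this value for every window of length $o(n)$, even a window chosen from the data. The jackknife+ analogue of LWO has the same worst case. We also construct a $1$-dependent series whose cyclic embedding coefficient tends to one, and show that both methods can fail under exact $1$-dependence.

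## 1 Introduction

A forecast is more useful when it comes with a prediction set whose coverage does not depend on the model being right. Split conformal prediction provides such sets for stationary $\beta$-mixing time series (Oliveira et al., 2024; Barber and Pananjady, 2025), but it withholds data from training. The jackknife does not withhold data, and it is valid for exchangeable data when the algorithm is stable (Barber et al., 2021).

Jiang, Barber, Pananjady and Xie (2026) observed that temporal dependence breaks the jackknife, and proposed deleting a window after each held-out point. One would expect this to be valid when the series mixes within one window and the algorithm is stable to deleting one window. They prove it when, in addition, the series is approximately Markovian, or the algorithm stays stable after another window has been deleted. Are these additions artifacts of the proofs? We show that they are not, and that without them more than half of the coverage can be lost.

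### 1.1 Using a window for predictive inference

Let $Z_u=(X_u,Y_u)$, $u\in\mathbb Z$, be a stationary series. We observe $Z_1,\dots,Z_n$ and $X_{n+1}$, and wish to cover $Y_{n+1}$. An algorithm $\mathcal A$ maps a training set to a predictor. It is *symmetric* if it ignores the order of its inputs. Let $\widehat f$ be trained on all $n$ points. For a window length $\tau\geq0$, set
$$
\widehat f_k=\mathcal A\big[(Z_u)_{u\in[n]\setminus\{k,\dots,k+\tau\}}\big],\qquad s_k=\mathsf{score}\big(Y_k,\widehat f_k(X_k)\big),\qquad k\in[n].
$$
The LWO set, inflated by $t\ge0$, is
$$
C^{\mathrm{lwo},t}_\tau=\Big\{y:\ \mathsf{score}\big(y,\widehat f(X_{n+1})\big)\le \mathrm{Quantile}_{1-\alpha}(s_1,\dots,s_n)+t\Big\}.
$$
Thus $y$ is excluded exactly when its score exceeds $s_k+t$ for at least $(1-\alpha)n$ indices $k$.

The jackknife+ avoids stability assumptions by making the $k$-th comparison under the $k$-th model. We call its windowed analogue LWO+:
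$$
C^{\mathrm{lwo+},t}_\tau=\Big\{y:\ \#\big\{k:\mathsf{score}\big(y,\widehat f_k(X_{n+1})\big)>s_k+t\big\}<(1-\alpha)n\Big\}.
$$

### 1.2 A motivating example

Suppose that the test score is a fair bit $T$ and that every calibration score is $1-T$. Each calibration score is then exchangeable with the test score. Nevertheless, LWO misses with probability $1/2$ at every level $\alpha$.

A stable algorithm cannot produce this pattern from cyclically exchangeable data. On a cycle any position can serve as the test point, so three positions would need three distinct bits. A time series has only one end, and this argument does not apply to it. We will realize such patterns with series that mix arbitrarily fast. The scores will be hidden in the data so that they can be read after one deletion, but not after two.

### 1.3 Related work

**Predictive inference under dependence.** Deleting neighbors in cross-validation goes back at least to Burman et al. (1994), and Chernozhukov et al. (2018) use cyclic shifts for conformal inference. Split conformal prediction is now understood under mixing and also beyond it (Zhai et al., 2026). The closest work to ours is Jiang et al. (2026), whose guarantees we recall in Section 2.1. Nakul et al. (2026) study LWO estimates of expected test functionals. They control the bias by mixing and stability, and the variance by further assumptions. Our Theorem 1, like their bias bound, is a first-moment statement. It uses the block exchange of Barber and Pananjady (2025). Our main contribution is to show that this first-moment bound cannot be improved.

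**Finite dependence and marginals on cycles.** Consistent marginals around a cycle need not have a joint law (Specker, 1960; Vorob'ev, 1962; Popescu and Rohrlich, 1994). Our task is to place such marginals inside one stationary mixing process, and we use additive secret sharing to do so. There are finitely dependent processes that are not finite-window functions of i.i.d. variables (Burton et al., 1993; Holroyd and Liggett, 2016). This alone does not prevent cyclic embedding, and the Holroyd–Liggett colorings have analogues on cycles (Holroyd et al., 2018). Our $1$-dependent examples use the colorings of Holroyd et al. (2020) as an ingredient.

## 2 General setting

### 2.1 Stability, mixing and cyclic embedding

We use the stability notion and the embedding coefficient of Jiang et al. (2026). All spaces are standard Borel, and all maps are measurable.

**Definition 1 (Stability).** The pair $(\mathsf{score},\mathcal A)$ is *$(\nu,t,\ell)$-stable* if deleting the training points with indices $J+1,\dots,J+\ell$ changes the score of $Z_{n+1}$ by more than $t$ with probability at most $\nu$. Here $J$ is uniform on $\{1-\ell,\dots,n-\ell\}$ and independent of the data.

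Given a sequence $\bar\tau_n$, we call algorithms $(\mathcal A_n)$ *stable up to $\bar\tau_n$* if, for some $\nu_n\to0$, each $\mathcal A_n$ is $(\nu_n,0,\ell)$-stable for all $1\le\ell\le\bar\tau_n+1$. The tolerance here is zero, so the test score usually does not change at all.

**Definition 2 (Mixing).** The coefficient $\beta(\tau)$ is the total variation distance between the joint law of $(Z_u)_{u\le0}$ and $(Z_u)_{u>\tau}$ and the product of their laws. The series is *$1$-dependent* if $\beta(1)=0$.

This coefficient dominates the finite-sample one used by Jiang et al.

**Definition 3 (Cyclic embedding).** A random vector is *cyclically exchangeable* if its law is invariant under rotations. For $\mathbf Z=Z_{1:(n+1)}$, let
$$
\rho_\tau(\mathbf Z)=\inf \mathrm d_{\mathrm{TV}}\big(\mathbf Z,\widetilde{\mathbf Z}_{1:(n+1)}\big),
$$
where the infimum is over cyclically exchangeable $\widetilde{\mathbf Z}$ of length $n+\tau+1$.

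For symmetric $(\nu,t,\tau+1)$-stable algorithms, Theorem 1 of Jiang et al. gives coverage at least $1-\alpha-\rho_\tau-(\tau+1)/n-2\sqrt{\nu+\rho_\tau}$. Their Proposition 2 bounds $\rho_\tau$ using $\beta(\tau)$ and a measure of distance from the Markov property. Their Corollary 2 drops the Markov condition, but also requires stability on data from which a random window is already missing.

### 2.2 Overview of results

The table gives the worst-case asymptotic **miscoverage** for $\alpha\le1/2$. Its first row is due to Barber et al. (2021). In the other rows, $\tau\to\infty$ and $\tau=o(n)$.

| Data | LWO, stable symmetric algorithm | LWO+, symmetric algorithm |
|---|---|---|
| Exchangeable, with $\tau=0$ | at most $\alpha$ | at most $2\alpha$ |
| $\beta$-mixing at any prescribed positive rate (Theorems 1, 2) | exactly $\frac1{2(1-\alpha)}$ | exactly $\frac1{2(1-\alpha)}$ |
| $1$-dependent (Theorem 4) | above $\alpha$, and not $O(\alpha)$ | at least $\frac1{8(1-\alpha)}$ |

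Theorem 3 shows that even $1$-dependence gives essentially no control of $\rho_\tau$. Section 4 contains the proofs, with one technical lemma deferred to Appendix A.

## 3 Theoretical results

### 3.1 Worst-case coverage when the series is only mixing

We begin with what mixing and stability do guarantee.

**Theorem 1.** *Let the series be stationary, let $0\le\tau<n$, and let $\mathcal A$ be symmetric and $(\nu,t,\tau+1)$-stable. Then*
$$
\mathbb P\big(Y_{n+1}\notin C^{\mathrm{lwo},t}_\tau\big)\le\frac1{1-\alpha}\Big(\frac12+\beta(\tau)+\frac{\tau}{2n}+\nu\Big).
$$
*For $C^{\mathrm{lwo+},0}_\tau$, the same bound holds without stability and without the term $\nu$.*

The proof is in Section 4.1. Our main result is that this bound is attained. In Theorems 2 and 4, the data take values in $[0,1]\times[0,1]$ and the score is the absolute residual.

**Theorem 2.** *Let $b_1,b_2,\dots$ be any positive numbers. There is a stationary series with $\beta(\tau)\le b_\tau$ for all $\tau\ge1$ that has the following property. For every $\alpha\in(0,1/2]$, $t\ge0$ and $\bar\tau_n=o(n)$, there are symmetric algorithms $(\mathcal A_n)$, stable up to $\bar\tau_n$, such that*
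$$
\limsup_{n\to\infty}\ \mathbb P\Big(Y_{n+1}\in\bigcup_{0\le\tau\le\bar\tau_n}\big(C^{\mathrm{lwo},t}_\tau\cup C^{\mathrm{lwo+},t}_\tau\big)\Big)\le\frac{1-2\alpha}{2-2\alpha}.
$$

The proof is in Section 4.3. If $b_\tau\to0$ and $\tau=\bar\tau_n\to\infty$, the two theorems show that the coverage of each method converges to exactly $(1-2\alpha)/(2-2\alpha)$. A nominal $90\%$ set then covers with probability tending to $4/9$.

Since the bound holds for the union over windows, no data-driven choice of $\tau\le\bar\tau_n$ restores coverage. Jiang et al. ask about such choices, and about a jackknife+ analogue that needs no stability. Theorem 2 shows that the direct analogue fails even when stability holds.

### 3.2 Failure when the series is 1-dependent

Theorem 2 leaves a small amount of dependence at long lags. One might hope that finitely dependent series embed in cycles, as moving averages do. This is also false.

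**Theorem 3.** *There is a stationary $1$-dependent series such that, for all $n\ge1$ and $\tau\ge0$,*
$$
\rho_\tau(\mathbf Z)\ge1-\frac{5(\tau+1)}{n+\tau+1}.
$$

The proof is in Section 4.4. The bound is optimal up to the constant $5$. Indeed, rotating $Z_{1:(n+\tau+1)}$ uniformly at random shows that *every* stationary series has $\rho_\tau\le1-(\tau+1)/(n+\tau+1)$.

The methods themselves can also fail under $1$-dependence.

**Theorem 4.** *There is a stationary $1$-dependent series such that the following hold for every $\alpha\in(0,1/2]$ and $\bar\tau_n=o(n)$.*

*(a) There are symmetric algorithms, stable up to $\bar\tau_n$, for which*
$$
\liminf_{n\to\infty}\mathbb P\Big(Y_{n+1}\notin\bigcup_{\tau\le\bar\tau_n}C^{\mathrm{lwo},0}_\tau\Big)>\max\big\{\alpha,\ 2^{-11}\alpha\log_2(1/\alpha)\big\}.
$$

*(b) There are symmetric algorithms for which*
$$
\liminf_{n\to\infty}\mathbb P\Big(Y_{n+1}\notin\bigcup_{\tau\le\bar\tau_n}C^{\mathrm{lwo+},0}_\tau\Big)\ge\frac1{8(1-\alpha)}.
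$$

The proof is in Section 4.5. In particular, neither method has a guarantee of the form $1-C\alpha$ over $1$-dependent series, for any constant $C$.

## 4 Proofs of main results

### 4.1 Proof of Theorem 1

For two blocks of data $A$ and $B$, train $\mathcal A$ on both blocks with the last point of each removed. Let $\Phi(A,B)$ be the resulting score of the last point of $B$.

Fix $k\le n-\tau$, and put $A=Z_{1:k}$ and $B=Z_{(k+\tau+1):(n+1)}$. The length of $B$ is $k'=n+1-\tau-k$. By symmetry of $\mathcal A$,
$$
\tilde s_k:=\mathsf{score}\big(Y_{n+1},\widehat f_k(X_{n+1})\big)=\Phi(A,B),\qquad s_k=\Phi(B,A).
$$
Let $\pi_k$ be the probability that $\Phi(A,B)>\Phi(B,A)$ when $A$ and $B$ are independent blocks of the series, of lengths $k$ and $k'$. Then $\mathbb P(\tilde s_k>s_k)\le\pi_k+\beta(\tau)$ and $\pi_k+\pi_{k'}\le1$. The map $k\mapsto k'$ permutes $[n-\tau]$, so
$$
\sum_{k\le n-\tau}\mathbb P(\tilde s_k>s_k)\le (n-\tau)/2+n\beta(\tau).
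$$
The other indices contribute at most $\tau$. Markov's inequality now gives the bound for LWO+.

For LWO, let $s_{n+1}$ be the test score under $\widehat f$. If $s_{n+1}>s_k+t$, then $\tilde s_k>s_k$ or $|s_{n+1}-\tilde s_k|>t$. By stability, the probabilities of the last event sum to at most $n\nu$ over $k\le n-\tau$. Markov's inequality again applies. ∎

### 4.2 A general construction

The remaining proofs share one construction. We hide prescribed random variables in a sequence of symbols, stretch each symbol over a long segment of time, and define an algorithm that reads the hidden variables.

#### 4.2.1 Hiding random variables in a sequence of symbols

Fix $K\ge4$, a finite abelian group $G$, and an integer $q$. A *symbol* consists of a *label* in $[q]$ and a *table* with entries in $G$. The table is indexed by triples $(y,y',m)$, where $m\in[K-2]$ and $y,y'$ are possibly empty words of labels with total length $K-2$.

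For words of symbols $a,b$ with $|a|+|b|=K-2$, define
$$
\sigma(a,b)=\sum_{m=1}^{K-2}x^{(m)}[\lambda(a),\lambda(b),m].
$$
Here $\lambda(a)$ is the word of labels of $a$, and $x^{(m)}$ is the table of the $m$-th symbol of the concatenation $ab$. For a word $w$ of $K-1$ symbols and a *split* $d\in[K-1]$, put
$$
U_d=\sigma\big(w_{1:(d-1)},\,w_{(d+1):(K-1)}\big),\qquad V_d=\sigma\big(w_{(d+1):(K-1)},\,w_{1:(d-1)}\big).
$$
Neither quantity involves $w_d$. We consider two types of target law $Q$ for $(U_d,V_d)_{d\in S}$.

* **Type I.** Here $S=\{2,\dots,K-2\}$, and each pair $(U_d,V_d)$ is uniform on $G^2$.
* **Type II.** Here $S=[K-1]$, all the $U_d$ equal one variable $T$, and $T$ and any three of the $V_d$ are independent and uniform on $G$.

**Proposition 1.** *Let $\varepsilon\in(0,1)$. In each case below, there are $q$ and a stationary sequence of symbols $W$ such that the law of $(U_d,V_d)_{d\in S}$, computed from $W_{1:(K-1)}$, gives every event at least $p$ times its $Q$-probability.*

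* *(A) $Q$ has type I. Then we can take $p=1-\varepsilon$, $\beta_W(1)\le\varepsilon$ and $\beta_W(2)=0$.*
* *(B) $Q$ has type II. Then we can take $p=1-\varepsilon$ and $\beta_W(1)=0$.*
* *(C) $Q$ has type I. Then we can take $p=(1-\varepsilon)/4$ and $\beta_W(1)=0$.*

*Proof.* Write $W_i=(\lambda_i,x_i)$. Call the sites $j+1,\dots,j+K-1$ *frame $j$*, and let $F_j$ be the vector $(U_d,V_d)_{d\in S}$ computed from this frame. Once the labels are fixed, each coordinate of $F_j$ is a sum of table entries, one from each site of the frame except $j+d$. We call these coordinates *forms*. Frames $j<j'$ are *linked* if
$$
j'-j\in S\quad\text{and}\quad\lambda_i=\lambda_{i+K}\ \text{ for all } j<i<j'.
$$

**Step 1: Which forms share an entry.** Suppose a form uses the entry $x_i[y,y',m]$. The index determines whether site $i$ belongs to the first or the second argument of $\sigma$. It also determines the interval of sites occupied by that argument. The only remaining choice is whether this interval is the right part or the left part of its frame.

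Hence at most two forms use the entry. If two do, the interval is the right part of a frame $j$ at split $d$, and the left part of frame $j+d$ at split $K-d$. The other arguments of the two forms must carry the same labels, which says that these frames are linked. Moreover, one of the forms is a $U$ and the other is a $V$.

**Step 2: The law of the tables.** A *schedule* is a stationary sequence $(\lambda_j,\xi_j)\in[q]\times\{0,1\}$. Frame $j$ is *active* if $\xi_j=1$. For type I, we require that no two active frames are linked. For type II, we require that each active frame is linked to at most two active frames.

Let $g$ be the density of $Q$ with respect to the uniform law. Given the schedule, define for each finite interval $I$
$$
P_I(x)=\prod_{\text{active frames } j\text{ contained in }I}g(F_j).
$$
Let $\mathbb E_i$ denote averaging over a uniform table $x_i$, with the other tables fixed. We claim that, for $i\in I$,
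$$
\mathbb E_iP_I=P_{I\cap(-\infty,i)}\,P_{I\cap(i,\infty)}.\tag{1}
$$

Let $\mathcal J$ be the set of active frames in $I$ that contain $i$. We must show that $\mathbb E_i\prod_{j\in\mathcal J}g(F_j)=1$. Expand each factor in characters. A term of the product assigns a character of $G$ to every form of every frame in $\mathcal J$.

Consider a term that has a nonzero coefficient and survives $\mathbb E_i$. If a form uses an entry of $x_i$ that no other form of these frames uses, then its character is trivial. So frame $j$ can carry nontrivial characters only at the split $i-j$ and at splits where it is linked to another frame in $\mathcal J$.

For type I, this leaves at most one split in each frame. The pair at that split is uniform under $Q$, so a nonzero coefficient forces all characters to be trivial.

For type II, at most three splits remain in each frame. A nonzero coefficient then forces every $V$-character to be trivial, and the product of the $U$-characters in each frame to be trivial. A $U$-form at a split other than $i-j$ uses an entry of $x_i$. By Step 1, it can share this entry only with a $V$-form, so its character is trivial too. The product condition then forces the $U$-character at split $i-j$ to be trivial.

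In both cases only the constant term remains, which proves (1).

Taking $i$ to be an endpoint in (1) shows that the $P_I$ are consistent probability densities. They define the law of the tables given the schedule, and the resulting $W$ is stationary. The forms of a single frame use disjoint entries, so $F_0$ is uniform when the tables are. Therefore $F_0$ has law $Q$ whenever frame $0$ is active, and any $p\le\mathbb P(\xi_0=1)$ has the required property.

By (1), the two halves $W_{\le0}$ and $W_{>\tau}$ are independent given the schedule, for $\tau\ge1$. Their conditional laws depend, respectively, only on
$$
\mathcal L=(\lambda_{\le0},\,\xi_{\le1-K})\qquad\text{and}\qquad\mathcal R_\tau=(\lambda_{>\tau},\,\xi_{\ge\tau}).
$$
Thus $\beta_W(\tau)$ is at most the total variation distance between the law of $(\mathcal L,\mathcal R_\tau)$ and the product of its marginals.

**Step 3: The schedules.**

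*(A)* Take $q\ge2/\varepsilon$, i.i.d. uniform labels, and $\xi_j=\mathbf 1\{\lambda_{j+1}\ne\lambda_{j+K+1}\}$. A frame is active with probability $1-1/q$. Since $1\notin S$, the earlier of two linked frames is inactive.

Now $\mathcal L$ is a function of $\lambda_{\le2}$, and $\mathcal R_\tau$ is a function of $\lambda_{>\tau}$. Hence $\beta_W(2)=0$. Replacing $\xi_{1-K}$ by $1$ changes $\mathcal L$ with probability $1/q$ and makes it a function of $\lambda_{\le1}$. Hence $\beta_W(1)\le2/q$.

*(B)* Lemma 2 in Appendix A provides a stationary sequence of labels with a bit between each two neighbors. Each bit equals $1$ with probability $1-\varepsilon$, and only when its neighboring labels differ. Deleting any one label or bit leaves two independent halves.

Place an independent copy along each residue class modulo $K$. Write $\eta_j$ for the bit between $\lambda_j$ and $\lambda_{j+K}$, and set $\xi=\eta$. If $\eta_j=1$, then no frame before $j$ is linked to a frame after $j$. So among active frames, each can be linked only to its nearest neighbor on either side.

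In each residue class, exactly one term belongs to neither $\mathcal L$ nor $\mathcal R_1$. It is $\lambda_1$, or one of $\eta_{2-K},\dots,\eta_0$. All earlier terms belong to $\mathcal L$ and all later ones to $\mathcal R_1$. Hence $\mathcal L$ and $\mathcal R_1$ are independent.

*(C)* We thin the schedule of (B). Let $\zeta_j,\zeta'_j$ be independent fair bits, and let $j^+$ be the first index after $j$ at which $\eta$ equals $1$. Set
$$
\xi_j=\begin{cases}\eta_j\zeta_j(1-\zeta_{j^+}),& j^+-j<K,\\ \eta_j\zeta_j\zeta_j',&\text{otherwise.}\end{cases}
$$
No two active frames are linked, and $\mathbb P(\xi_0=1)=(1-\varepsilon)/4$.

Given $(\lambda,\eta)$, the families $\xi_{\le1-K}$ and $\xi_{\ge1}$ use disjoint sets of bits. The conditional law of the second depends only on $\eta_{\ge1}$. That of the first depends only on $\eta_{\le1-K}$, because its last index with $\eta_j=1$ uses a fresh fair bit in either case. Independence of $\mathcal L$ and $\mathcal R_1$ therefore follows from (B). ∎

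#### 4.2.2 Stretching symbols over time

Let $W$ be stationary with a finite alphabet, which we identify with a cyclic group. Fix $\delta\in(0,1)$ and $L\in\mathbb N\cup\{\infty\}$. Let $(M_u)$ be i.i.d. Bernoulli$(\delta)$ variables, independent of $W$. Call $u$ a *marker* if $M_u=1$. A *segment* is an interval $[u,u')$ between consecutive markers.

Assign the symbols of $W$ to the segments in order, with the segment containing $0$ starting at $W_0$. A segment of length at most $L$ receives one symbol, and a longer segment receives two. Let $(R_u)$ be independent uniform group elements, conditioned so that their sum over each segment of length at most $L$ equals its symbol. The symbols of longer segments are discarded. We call the stationary process $(M_u,R_u)$ the *stretch* of $W$.

**Lemma 1.** *The stretch satisfies $\beta(1)\le\beta_W(1)$. If $L<\infty$, it also satisfies $\beta(L+1)\le\beta_W(2)$.*

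*Proof.* Delete the times $1,\dots,\tau$, where $\tau\geq 1$, and condition on $M$. In a segment that meets the deleted set, the remaining $R_u$ are uniform and independent of everything else that remains. Such segments receive at least one symbol in total, and at least two if $\tau>L$.

Replace the two sequences of symbols on either side by independent sequences with the same marginal laws. This costs at most $\beta_W(1)$ in total variation, and at most $\beta_W(2)$ if $\tau>L$. By stationarity, the laws of these sequences, read outward from the gap, do not depend on $M$. The left half of the stretch is now generated from $M_{\le1}$, and the right half from $M_{>\tau}$, using independent randomness. The halves are therefore independent, and their marginal laws are unchanged. ∎

#### 4.2.3 The series and the algorithm

A *design* consists of an integer $r\ge2$, a finite abelian group $G$, a map $\varphi:G^2\to\{0,1,2,\dots\}$, and target laws $Q_K$ for $4\le K\le2r$. The laws have a common type and rational probabilities. We require that, $Q_K$-almost surely, $\varphi(U_d,V_d)$ is the same for all $d\in S$. We call this number the *test value*, and $\varphi(V_d,U_d)$ the $d$-th *calibration value*. Up to isomorphism there are countably many designs.

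For a design and an integer $n>r$, define a *layer* as follows. Take independent sequences $W^{(K)}$, $4\le K\le2r$, from Proposition 1 with $\varepsilon\le1/n$. Combine them into one sequence, and stretch it with $\delta=r/n$ and $L=n$.

Given countably many independent layers, let $(\omega_u)$ and $(Y_u)$ be further independent uniform variables on $[0,1]$. Define
$$
X_u=(\text{the values of all layers at time }u,\ \omega_{u-1},\ \omega_u).
$$
A Borel isomorphism encodes $X_u$ as a point of $[0,1]$. For $\tau\ge1$, the coefficient $\beta(\tau)$ of this series is at most the sum of those of its layers.

The tags $\omega$ almost surely reveal which points are consecutive in time. A symmetric algorithm can therefore split its training set into maximal *runs* of consecutive points. Our algorithm uses a single layer. From each run that contains a marker, it reads the possibly empty word of sums over the segments between that run's markers.

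Let $K$ be the number of markers in the training set. When $4\le K\le2r$, compute $\sigma$ from the components $W^{(K)}$. The prediction at a query point is $-(t+2)v$, where $v$ is defined as follows.

1. If $4\le K\le2r$ and all markers lie in one run, then $v=\varphi(U_2,V_2)$, computed from the word of that run.
2. Suppose $4\le K\le2r$, there are exactly two runs, both contain markers, and the query immediately follows one of them. Let $b$ be the word of that run and $a$ the word of the other. Then $v=\varphi(\sigma(a,b),\sigma(b,a))$.
3. In all other cases, $v=0$.

From now on, $K$ denotes the number of markers in $[n]$. Call $k\in[n]$ *clear* if $[k,k+\bar\tau_n]$ contains no marker. Call it *regular* if, in addition, each of $[1,k)$ and $(k,n]$ contains at least two markers. The mean waiting time for two markers is $2n/r$. Together with Chebyshev's inequality, this gives
$$
\mathbb E[\text{fraction of irregular }k]\le\iota:=\frac4r+\frac{r(\bar\tau_n+1)}n,\qquad\mathbb P(K>2r)\le\frac1r.\tag{2}
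$$

Suppose $4\le K\le2r$. The $K-1$ segments between the markers in $[n]$ carry consecutive symbols. Given the markers, the law of their vector $(U_d,V_d)_{d\in S}$ is therefore at least $pQ_K$.

Let $k$ be clear and lie in the $d$-th of these segments. For any $\tau\le\bar\tau_n$, deleting $k,\dots,k+\tau$ removes exactly the $d$-th symbol. The query $X_k$ follows the first run, and $X_{n+1}$ follows the second. Hence
$$
\begin{aligned}
\widehat f(X_{n+1})&=-(t+2)\,\varphi(U_2,V_2),\\
\widehat f_k(X_{n+1})&=-(t+2)\,\varphi(U_d,V_d),\\
\widehat f_k(X_k)&=-(t+2)\,\varphi(V_d,U_d).
\end{aligned}\tag{3}
$$
Regular points have $2\le d\le K-2$. We record two consequences.

**Miscoverage.** Suppose $4\le K\le2r$ and $(U_d,V_d)_{d\in S}$ lies in the support of $Q_K$. Suppose also that at least $(1-\alpha)n$ regular points lie in segments whose calibration value is below the test value. The responses lie in $[0,1]$, so (3) shows that both $C_\tau^{\mathrm{lwo},t}$ and $C_\tau^{\mathrm{lwo+},t}$ miss $Y_{n+1}$, for all $\tau\le\bar\tau_n$.

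**Stability.** For all $\ell\le\bar\tau_n+1$, the algorithm is $(\nu,0,\ell)$-stable with
$$
\nu=\frac1n+\frac1r+\iota\quad\text{in case (A)},\qquad\nu=\frac1n+\frac{r(\bar\tau_n+1)}n\quad\text{in case (B)}.\tag{4}
$$
Case (A) follows from (2) and (3), by considering blocks that start at regular points. In case (B), the set $S$ contains all splits. A deleted block that contains no marker preserves $K$. It either lies inside one of the $K-1$ segments or leaves all markers in one run. So, outside an event of probability at most $1/n$, no such deletion changes the test prediction.

### 4.3 Proof of Theorem 2

Include one layer, built with case (A), for every type I design and every $n>r$. Enumerate these layers. For the $i$-th, choose $\varepsilon\le 1/n$ so that
$$
2r\varepsilon\le2^{-i}\min_{\tau\le n}b_\tau.
$$
By Lemma 1, this layer has $\beta(\tau)\le2^{-i}b_\tau$ for $1\le\tau\le n$, and $\beta(\tau)=0$ for $\tau>n$. Summing over layers gives the required mixing bound.

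Now fix $\alpha$, $t$ and $\bar\tau_n$. Choose odd $r=r_n\to\infty$ so slowly that $\iota\to0$. For large $n$, choose a rational $\theta<1$ with
$$
2\iota^{1/4}\le\theta-(1-\alpha)\le3\iota^{1/4}.
$$
Take $G=\mathbb Z_r=\{0,\dots,r-1\}$ and
$$
\varphi(U,V)=(U+V\bmod r)+\mathbf 1\{U>V\}.
$$
Let $(U,V)$ be uniform. Since $r$ is odd, the sum $U+V\bmod r$ is uniform and independent of the event $\{U>V\}$, which has probability $h=(1-1/r)/2$. So for each $x\in[r-1]$,
$$
\mathbb P(\varphi(U,V)=x)=1/r,\qquad\mathbb P(U>V\mid\varphi(U,V)=x)=h.
$$

Define $Q_K$ by first drawing $T$ from the law of $\varphi(U,V)$. If $T\in\{0,r\}$, draw every pair $(U_d,V_d)$ uniformly subject to $\varphi(U_d,V_d)=T$. Otherwise proceed as follows.

* With probability $h/\theta$, declare the outcome *bad*, and let $(I_d)$ be i.i.d. Bernoulli$(\theta)$.
* With the remaining probability, let all $I_d=0$.
* Draw each pair uniformly subject to $\varphi(U_d,V_d)=T$ and $\mathbf 1\{U_d>V_d\}=I_d$.

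This is well defined because $h<1/2<\theta$. Given $T\in[r-1]$, each $I_d$ has mean $h$, so each pair is uniform. We have therefore defined a type I design with test value $T$. The outcome is bad with probability $(1-1/r)^2/(2\theta)$. Whenever $I_d=1$, the $d$-th calibration value is $T-1$.

Let $\mathcal A_n$ use the layer for this design and this $n$. By (4), these algorithms are stable up to $\bar\tau_n$.

Let $n_d$ be the number of regular points in segment $d$. Counting pairs of points in a common segment gives
$$
\mathbb E\sum_dn_d^2\le n\sum_{m\in\mathbb Z}(1-\delta)^{|m|}\le\frac{2n^2}r\le\iota n^2.
$$
Under $Q_K$, conditionally on a bad outcome, Chebyshev's inequality shows that
$$
\sum_dn_dI_d\ge\theta\sum_dn_d-\iota^{1/4}n
$$
except with probability at most $\iota^{1/2}$. By (2), with probability $1-o(1)$ we also have $\sum_dn_d\ge(1-\iota^{1/4})n$ and $4\le K\le2r$. On these events, $\sum_dn_dI_d\ge(1-\alpha)n$.

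All the prediction sets therefore miss simultaneously with probability at least
$$
\Big(1-\frac1n\Big)\frac{(1-1/r)^2}{2\theta}\,(1-o(1))\ \longrightarrow\ \frac1{2(1-\alpha)}.
$$
This proves the theorem. ∎

### 4.4 Proof of Theorem 3

**Step 1: A parity obstruction.** Take $K=5$ and $G=\mathbb Z_2$. Call a word of four symbols *good* if
$$
U_1=U_2=U_3=U_4\qquad\text{and}\qquad V_1+V_2+V_3+V_4=1.
$$
The uniform law on the solutions of these equations has type II. Proposition 1(B) gives a $1$-dependent $W$ for which $W_{1:4}$ is good with probability at least $9/10$.

A cyclic word of five symbols has five frames, each omitting one symbol. They cannot all be good. Indeed, on the cycle, $V_d$ of frame $j$ is the same expression as $U_{5-d}$ of frame $j+d$. If all frames were good, with common $U$-values $T_j$, we would have $\sum_{d=1}^4T_{j+d}=1$ for every $j\in\mathbb Z_5$. Summing over $j$ gives $0=1$ in $\mathbb Z_2$.

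**Step 2: The series.** For each $\delta\in\{1/2,1/3,\dots\}$, take countably many copies of the stretch of $W$ with $L=\infty$. Let all copies be independent, and let $Z_u$ collect their values at time $u$. By Lemma 1, this series is $1$-dependent.

Fix $n$ and $\tau$, and put $N=n+\tau+1$. Choose one of the above $\delta$ with $(1-\delta)^\tau\ge19/20$. Let $P$ be the law of $n+1$ consecutive values of the corresponding stretch. Let $\mathcal T$ be the set of sequences $z_{1:(n+1)}$ whose empirical distribution across the copies with this $\delta$ converges to $P$. By the strong law, $\mathbb P(\mathbf Z\in\mathcal T)=1$.

**Step 3: Few arcs of a cycle lie in $\mathcal T$.** Fix a sequence $z$ indexed by $\mathbb Z_N$. We claim that fewer than $5(\tau+1)$ of its arcs $z_{u:(u+n)}$ belong to $\mathcal T$.

Suppose otherwise. Then five such arcs start at points $u_1,\dots,u_5$, in cyclic order, with consecutive distances at least $\tau+1$. Arc $j$ omits only the set $H_j=\{u_j-\tau,\dots,u_j-1\}$, which lies strictly between $u_{j-1}$ and $u_j$. Let $\pi$ be a subsequential limit of the empirical distribution, across the copies, of the whole cyclic sequence. It exists because the alphabet of a stretch is finite. Its marginal on each of the five arcs is $P$.

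Let $E$ be the event that the markers on the cycle are exactly $u_1,\dots,u_5$. Let $E_j\supseteq E$ be the same requirement on arc $j$ alone. Then $\pi(E_j)=a:=\delta^5(1-\delta)^{n-4}$.

On $E_j\setminus E$, the markers are as required outside $H_j\cup H_{j+1}$, and $H_j$ contains a marker. This last event can be read from arc $j+1$. Therefore
$$
\pi(E_j\setminus E)\le a\big((1-\delta)^{-\tau}-1\big)\le a/19.
$$

Let $B_j$ be the event that the sums over the four intervals $[u_j,u_{j+1}),\dots,[u_{j+3},u_{j+4})$ form a good word. It can be read from arc $j$, so $\pi(E_j\cap B_j)\ge9a/10$. Step 1 now gives the contradiction
$$
4a\ge4\pi(E)\ge\sum_{j=1}^5\pi(E\cap B_j)\ge5a\Big(\frac9{10}-\frac1{19}\Big)>4a.
$$

This proves the claim. Averaging over rotations, every cyclically exchangeable $\widetilde{\mathbf Z}$ of length $N$ satisfies $\mathbb P(\widetilde{\mathbf Z}_{1:(n+1)}\in\mathcal T)\le5(\tau+1)/N$. Comparing with Step 2 completes the proof. ∎

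### 4.5 Proof of Theorem 4

Include one layer for every design and every $n>r$, with $\varepsilon=1/n$. Use case (B) for type II designs and case (C) for type I designs. By Lemma 1, the series is $1$-dependent. Throughout, $t=0$.

For part (b), repeat the coverage calculation of Section 4.3 with $p=(1-1/n)/4$.

For part (a), we give two type II designs that do not vary with $n$. By (4), both yield algorithms that are stable up to $\bar\tau_n$. Using the design with the larger lower bound proves the claim.

**Miscoverage above $\alpha$.** Take $G=\mathbb Z_2$ and $\varphi(U,V)=U$. As $n\to\infty$, the markers in $[n]$, divided by $n$, converge in law to a Poisson process of rate $r$ on $[0,1]$. Join the ends of this interval into a circle.

If $K\notin[4,2r]$, then $\widehat f$ and all $\widehat f_k$ with clear $k$ vanish. The limiting conditional miscoverage is then $\alpha$.

Otherwise, give the arc containing $0$ the value $T$, and the other arcs the values $V_1,\dots,V_{K-1}$. By (3) and rule 1 of the algorithm, every clear point has $s_k=Y_k+2\cdot(\text{value of its arc})$, for all $\tau\le\bar\tau_n$. The test score is $Y_{n+1}+2T$. Let $B$ be the total length of the arcs with value $1$. The limiting conditional miscoverage is
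$$
\min(1,\alpha/B)\quad\text{if }T=1,\qquad\frac{(\alpha-B)_+}{1-B}\quad\text{if }T=0.
$$

First let all values be independent fair bits. Rotation invariance gives $\mathbb P(T=1\mid B,K)=B$. The miscoverage is then exactly $\mathbb E[\min(B,\alpha)+(\alpha-B)_+]=\alpha$.

We now perturb one of the laws. Given $K=K_0$, $T=1$ and $\sum_dV_d=x$, the length $B$ has law $\mathrm{Beta}(x+2,K_0-1-x)$, understood as the constant $1$ when $x=K_0-1$. Let $\psi(x)$ be the mean of $\min(1,\alpha/B)$ under this law. As $K_0\to\infty$, concentration of the Beta law gives $\psi(x)-\min(1,\alpha K_0/x)\to0$ uniformly in $x$. The function $y\mapsto\min(1,\alpha/y)$ is not a polynomial on $[0,1]$. So for some large $K_0$, the function $\psi$ is not a polynomial of degree at most three. It therefore has a nonzero fourth difference at some $x_0$.

Set $r=K_0$. In $Q_{K_0}$, conditionally on $T=1$, add $c(-1)^i\binom4i$ to the probability that $\sum_dV_d=x_0+i$, for $i=0,\dots,4$. Keep the $V_d$ exchangeable. For small rational $c$, this is still a probability law. The first three conditional moments of $\sum_dV_d$ are unchanged, so the law still has type II. The miscoverage changes by a nonzero multiple of $c$, and we choose the sign that increases it.

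**A logarithmic factor.** We use the bias of extremes under linear hashing, a phenomenon familiar from min-wise independence (Broder et al., 2000). Choose $r=2^{h-2}$ with $16/\alpha\le r<32/\alpha$. Take $G=\mathbb F_2^h$, and let $\varphi(U,V)$ be the integer with binary digits $U$, most significant first.

Let $v_1,\dots,v_{2r}$ be the vectors of $\mathbb F_2^h$ whose first coordinate is $1$. Any three of them are linearly independent. Let $A$ be a uniform $h\times h$ matrix over $\mathbb F_2$, with rows $A_1,\dots,A_h$. Set $V_d=Av_d$, and let $T$ be uniform and independent of $A$. This defines a type II design.

For $j\in[h-1]$, consider the event that:

* $T$ begins with exactly $j$ ones;
* the first basis vector $e_1$ and the rows $A_1,\dots,A_{j-1}$ are linearly independent;
* $A_j$ is a sum of an even number of these $j$ vectors.

Its probability is at least $2^{-j-1}\cdot\frac12\cdot2^{j-1-h}=2^{-h-3}$. On this event, any $V_d$ whose first $j-1$ digits are ones has $j$-th digit zero. So every calibration value is below the test value. These $h-1$ events are disjoint.

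By (2), with probability at least $1-\frac14-\frac1{16}-o(1)$, at most $\alpha n$ points are irregular and $4\le K\le2r$. The limit inferior of the miscoverage therefore exceeds
$$
\frac12\,(h-1)\,2^{-h-3}=\frac{\log_2(2r)}{64r}\ge2^{-11}\alpha\log_2(1/\alpha).
$$
This completes the proof. ∎

## 5 Discussion

Mixing and stability make the test score approximately exchangeable with a randomly chosen LWO score. They do not force its rank among all the scores to be close to uniform. Theorems 1 and 2 measure the resulting loss exactly, and Theorem 3 shows that cyclic embedding is a separate requirement from weak dependence. The additional assumptions of Jiang et al. (2026) therefore cannot simply be dropped.

Our examples are adversarial. They say nothing against LWO for algorithms such as ridge regression or nearest neighbors, when these remain stable after a second deletion. They also do not rule out other modifications of the jackknife+.

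Two questions remain open. First, we do not claim that the bounds in Theorem 4 are sharp, and the exact worst case under finite dependence is unknown to us. Second, it would be useful to know whether any commonly used algorithm tolerates one deleted window much better than two.

## Appendix A: A technical lemma and its proof

The following lemma is needed only for Theorems 3 and 4.

**Lemma 2.** *For every $p\in(0,1)$, there are $q$ and a stationary sequence $(\lambda_j,\eta_j)\in[q]\times\{0,1\}$ such that:*

1. *$\mathbb P(\eta_j=1)=p$;*
2. *$\eta_j=1$ implies $\lambda_j\ne\lambda_{j+1}$;*
3. *in the sequence $\dots,\lambda_j,\eta_j,\lambda_{j+1},\eta_{j+1},\dots$, the terms before any given term are independent of the terms after it.*

*Proof.* Let $\gamma\in(0,1)$ solve $q\gamma=(1+\gamma)^2$. Take $q$ so large that $z:=\sqrt{5\gamma}\le(1-p)/6$. Write $\langle m\rangle=1+\gamma+\dots+\gamma^{m-1}$. A word over $[q]$ is *proper* if adjacent letters differ. Let $w^{-i}$ denote $w$ with its $i$-th letter deleted.

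**Step 1: The coloring.** Set $\mu(\varnothing)=1$, and $\mu=0$ on improper words. For proper $w$ of length $m\ge1$, define
$$
\langle m+1\rangle\,\mu(w)=(1+\gamma)\,\partial\mu(w),\qquad\text{where }\ \partial\mu(w)=\sum_{i=1}^m\gamma^{m-i}\mu(w^{-i}).\tag{5}
$$
This is the recursion behind the $1$-dependent coloring of Holroyd et al. (2020). For completeness, we verify its key property: for all words $u,v$,
$$
\frac1q\sum_{c\in[q]}\mu(ucv)=\mu(u)\mu(v).\tag{6}
$$

Induct on $a+b$, where $a=|u|$ and $b=|v|$. We may assume that $u$ and $v$ are proper. The induction hypothesis gives
$$
\frac1q\sum_c\partial\mu(ucv)=\gamma^{b+1}\partial\mu(u)\,\mu(v)+\gamma^b\mu(uv)+\mu(u)\,\partial\mu(v).
$$
If $ucv$ is improper, only deleting a repeated letter can make it proper, and the result is $uv$. Such letters $c$ contribute
$$
\frac{(\gamma^{b+1}+\gamma^b)\mathbf 1_{a>0}+(\gamma^b+\gamma^{b-1})\mathbf 1_{b>0}}q\,\mu(uv)=\frac{\gamma^b(\gamma\mathbf 1_{a>0}+\mathbf 1_{b>0})}{1+\gamma}\,\mu(uv).
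$$
Subtract this contribution and multiply by $1+\gamma$. Use $(1+\gamma)\partial\mu(u)=\langle a+1\rangle\mu(u)-\mathbf 1_{a=0}$, and likewise for $v$. The indicator terms cancel, leaving
$$
\langle a+b+2\rangle\,\frac1q\sum_c\mu(ucv)=\big(\gamma^{b+1}\langle a+1\rangle+\langle b+1\rangle\big)\mu(u)\mu(v).
$$
The two coefficients are equal, which proves (6).

**Step 2: Its cumulants are small.** Define the Boolean cumulants (Speicher and Woroudi, 1997) by $\kappa(\varnothing)=0$ and
$$
\kappa(w)=\sum_{w=w^{(1)}\cdots w^{(k)}}(-1)^{k-1}\prod_{i=1}^k\mu(w^{(i)}),
$$
where the sum is over all ways of cutting $w$ into nonempty pieces. Then $\kappa=1$ on single letters. We need three further properties.

* (i) If $|w|\ge2$, then $\kappa(w)$ has mean zero in each letter of $w$.
* (ii) If the last letter of $u$ equals the first letter of $v$, then $\kappa(uv)=-\kappa(u)\kappa(v)$.
* (iii) If $w$ is proper and nonempty, then $|\kappa(w)|\le z^{|w|-1}$.

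For (i), fix a junction adjacent to the letter. Adding or removing a cut there changes the sign of a term, but by (6) it does not change the averaged product. For (ii), every nonzero term has a cut between $u$ and $v$.

For (iii), define $(f*g)(w)=\sum_{w=uv}f(u)g(v)$, allowing empty factors. Its unit $\mathbf 1$ is the indicator of the empty word, and $\mathbf 1-\kappa$ is the inverse of $\mu$. Let $e$ be the indicator of words of length one. For $|w|=m$, put
$$
f^\gamma(w)=\gamma^mf(w),\qquad Df(w)=\sum_{i=1}^{m-1}\gamma^{m-i}f(w^{-i}).
$$
Separating deletions according to the factor they fall in gives $D(f*g)=Df*g^\gamma+f*Dg$. Since $D\mathbf 1=0$, it follows that $(\mathbf 1-\kappa)*D\mu*(\mathbf 1-\kappa^\gamma)=D\kappa$.

On proper words, (5) reads
$$
\frac{\mu-\gamma\mu^\gamma}{1-\gamma}=\mathbf 1+(1+\gamma)(D\mu+\mu*e).
$$
Factors of proper words are proper, so we may convolve this identity with $\mathbf 1-\kappa$ on the left and $\mathbf 1-\kappa^\gamma$ on the right. For proper $w$ of length $m\ge2$, the result rearranges to
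$$
\langle m+1\rangle\kappa(w)=\sum_{i=1}^{m-1}\gamma^{m-i}\kappa(w_{1:i})\,\kappa(w_{(i+1):m})+(1+\gamma)\sum_{i=2}^{m-1}\gamma^{m-i}\kappa(w^{-i}).
$$
Now induct on $m$. Each $w^{-i}$ has at most one improper junction, so (ii) and the induction hypothesis give $|\kappa(w^{-i})|\le z^{m-3}$. The products in the first sum obey the same bound. Hence
$$
|\kappa(w)|\le\frac{\gamma(2+\gamma)}{1-\gamma}\,z^{m-3}\le5\gamma z^{m-3}=z^{m-1}.
$$

**Step 3: The joint law.** For $w\in[q]^m$ and $J\subseteq[m-1]$, cut $w$ at every junction outside $J$. Let $\kappa_J(w)$ be the product of $\kappa$ over the pieces. Write $b(1)=p$ and $b(0)=1-p$. For $\eta\in\{0,1\}^{m-1}$, define
$$
\pi(w,\eta)=q^{-m}\sum_{J\subseteq[m-1]}\kappa_J(w)\prod_{j\in J}(2\eta_j-1)p\prod_{j\notin J}b(\eta_j).
$$

Summing over $\eta_j$ removes the terms with $j\in J$, and leaves the product of $\pi$ on the two sides of junction $j$. By (i), summing over $w_i$ removes the terms in which the piece containing $i$ has length at least two. It leaves the product of $\pi$ on the two sides, times the factors $b$ of the bits adjacent to $i$.

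These identities give total mass one, consistency, and properties 1 and 3, provided $\pi\ge0$. By (ii), if $w_j=w_{j+1}$, then $\pi$ equals $1-\eta_j$ times the product of its values on the two sides of junction $j$. This gives property 2, and reduces nonnegativity to proper words.

For proper $w$, we use an induction of local-lemma type (compare Shearer, 1985). Let $\Delta_0=1$. Let $\Delta_k$ be the value of $\pi$ on the first $k$ letters and the bits between them, divided by $q^{-k}\prod_{j<k}b(\eta_j)$. Grouping terms by the length of the last piece and using (iii),
$$
\Delta_k=\Delta_{k-1}+\sum_{i=2}^kc_{k,i}\,\Delta_{k-i},\qquad|c_{k,i}|\le\Big(\frac z{1-p}\Big)^{i-1}\le6^{-(i-1)}.
$$
If $\Delta_j\ge\Delta_{j-1}/2>0$ for all $1\le j<k$, then
$$
\frac{\Delta_k}{\Delta_{k-1}}\ge1-\sum_{i\ge2}3^{-(i-1)}=\frac12.
$$
Thus $\pi\ge0$. Its formula is invariant under shifts, so Kolmogorov's extension theorem gives the required stationary sequence. ∎
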